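# On the Detection of Strategic Targets in Markov Decision Processes: An Iterated Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A detector controls a finite Markov decision process (MDP) and tries to identify, from one history, which of several types of target is driving it. We let the target be strategic: after every action it secretly picks one of the transition laws available to its type, and some of these choices count as attacks. We determine exactly how often it can attack without being identified. Every model has a depth $k\in\{0,1,\dots,\infty\}$, defined through linear programs. With $p=1/(1-2^{-k})$, targets that attack at a rate $r_t\downarrow0$ can be detected perfectly if and only if $r\notin\ell^p$. The critical number of attacks in $T$ steps is therefore $T,\ T^{1/2},\ T^{1/4},\ T^{1/8},\dots$ or bounded, and all of these orders occur. For a normal agent and an intruder, a stationary deterministic policy attains the threshold, and at every finite depth we find the minimax error exponent up to constant factors. For an arbitrary number of types, deciding detectability is PSPACE-complete, even for ordinary MDPs.

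## I. Introduction

*Problem description and motivation.* Duan, Savas, Yan, Xu and Topcu [1] ask when a policy can identify the true member of a finite family of MDPs from a single history. They call this asymptotically perfect detection (APD). Their first example is a surveillance system that must tell a normal person from an intruder who wants to examine a facility unnoticed. In their model, each agent follows one known transition kernel. A real intruder can copy normal behavior and depart from it ever more rarely, and normal people do not all behave alike. Once copying is possible, no policy identifies every intruder. The question becomes how much an intruder can do before it is identified.

We answer this question for every finite model in which the target responds to the detector's action. Both sides may use arbitrary memory and randomization, and we assume neither ergodicity nor common supports.

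*Literature review.* Three lines of work bear on the problem.

**Multi-model MDPs:** The authors in [1] characterize APD for multi-model MDPs (MMDPs) through end components and a recursion over the models that remain possible. They leave its complexity open. Control with a hidden model is studied in [2]–[4], and almost-sure reachability is shown to be PSPACE-complete in [3]. In these works the hidden model makes no choices. We reuse the recursion of [1], and our PSPACE lower bound adapts the reduction in [3].

**Singular measures and uncertain hypotheses:** By Kakutani's theorem [5], perturbing the $t$-th toss of a fair coin by a small $r_t$ gives a singular measure exactly when $r\notin\ell^2$. Error exponents for two convex sets of distributions, chosen adaptively by an adversary, appear in [6], and tests certified by exponential moments appear in [7]. Our types are uncertain MDPs in the sense of [8], [9]. Their uncertainty sets may intersect, so the difficulty lies in behavior close to the intersection.

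**Covert behavior:** Square-root laws are known in steganography [10] and covert communication [11], [12]. For MDPs and stochastic games, the authors in [13]–[15] study agents that pursue a goal while staying statistically close to a known reference behavior. The recent preprint [16] gives a square-root law for covert control of MDPs. We have not compared its model with ours in detail, and we claim no novelty for the exponent $1/2$. To our knowledge, the smaller exponents, the $\ell^p$ criterion and the classification over all detection policies are new. Section V-B shows that the smaller exponents cannot arise when normal behavior is a single known kernel.

*Contributions.*

1. We prove a necessary and sufficient condition for APD of strategic targets of any number of types (Theorems 1 and 3). Kakutani's exponent $2$ is replaced by a computable $p\in\{\infty,2,\frac43,\frac87,\dots,1\}$.
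2. For two types and finite depth, we give upper and lower bounds on the minimax error whose exponents match up to constant factors, jointly in the horizon and the number of attacks (Theorem 2).
3. We show that the decision problem is PSPACE-complete, which also answers the complexity question of [1]. With two types it is in NP and at least as hard as solving parity games (Theorem 4).

Two further ideas are borrowed. The exponents $2^{-k}$ arise much as they do in Sturm's error bounds for linear matrix inequalities [17]. The induction in Lemma 2, which splits the actions at one state, follows Gimbert and Zielonka [18].

*Organization.* Section II sets up the model. Sections III and IV treat two types and many types. Section V gives examples, and Section VI concludes. The main proofs are in the Appendix.

*Notation.* We write $\langle x,f\rangle=\sum_e x(e)f(e)$, $\operatorname{Supp}$ for the support, and $\mathrm{KL}$ for relative entropy. The letters $c$ and $C$ denote positive constants that depend only on the model. For $0<\kappa<1$ and $k=\infty$, we read $\kappa^{2^k}$ as $0$.

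## II. Preliminaries

### A. Strategic MMDPs

**Definition 1 (Strategic MMDP).** A strategic MMDP with types $1,\dots,N$ consists of:

1. a finite state set $S$, an initial state $s_{\rm init}$, and finite nonempty action sets $A_s$. The triples $(s,a,s')$ with $a\in A_s$ form the set $E$ of *transitions*;
2. disjoint finite nonempty sets $B_i(s,a)$ of *responses*, one for each type $i$ and pair $(s,a)$. Each $b\in B_i(s,a)$ carries a probability distribution $\delta_b$ on the transitions $(s,a,\cdot)$;
3. sets of *attacks* $R_i\subseteq B_i:=\bigcup_{s,a}B_i(s,a)$.

At step $t$, the detector draws $a_t$ from a *policy* $\pi$, which may be randomized and may depend on the history $(s_0,a_0,\dots,s_t)$. The target has a fixed hidden type $i$. It chooses $b_t\in B_i(s_t,a_t)$ by a *strategy* $\sigma$, which may use the history, $a_t$, its earlier responses and a private random seed. The transition $e_t$ is then drawn from $\delta_{b_t}$. The detector never sees the responses. We denote the resulting law by $\mathbb P_i^{\pi,\sigma}$, and the number of attacks among $b_0,\dots,b_{T-1}$ by $Z_T$.

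Let $I(e)$ be the set of types having a response $b$ with $\delta_b(e)>0$, and let $E_I=\{e: I\subseteq I(e)\}$. The *active set* of a history is the intersection of the sets $I(e)$ over its transitions. Let $c_0$ be the least positive value of any $\delta_b(e)$.

### B. Asymptotically perfect detection

A *schedule* is a positive nonincreasing sequence $r=(r_t)_{t\ge0}$ with $r_t\to0$ and $\sum_t r_t=\infty$. Put $g(T)=\sum_{t<T}r_t$. The target is *on schedule* if $Z_T\ge g(T)$ for all large $T$.

**Definition 2 (APD).** Let $d_T\in\{0,1,\dots,N\}$ be functions of the first $T$ transitions, where $0$ means that no type is named. A policy $\pi$ and decisions $(d_T)$ achieve APD for $r$ if, for every type $i$ and strategy $\sigma$, the following hold $\mathbb P_i^{\pi,\sigma}$-almost surely:

- (a) $d_T\in\{0,i\}$ for all large $T$;
- (b) if the target is on schedule, then $d_T=i$ for all large $T$.

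**Remark 1 (Ordinary MMDPs).** If $R_i=B_i$ for all $i$, every target is on schedule, and APD means identifying one of $N$ uncertain MDPs. If each $B_i(s,a)$ is also a singleton, APD means that the $N$ laws of the history are mutually singular, since the posterior then converges to the truth. This is the problem of [1].

### C. Problem of interest

Given a model, we want to know which schedules admit APD, which policies achieve it, and how fast the error decays.

## III. Detection of Binary Strategic MMDPs

In this section $N=2$. Type 1 is a normal agent, with $R_1=\emptyset$. Type 2 is an intruder, and $R=R_2$. Transitions in $E_{\{1,2\}}$ are called *common*.

### A. Flows and depth

For $h:S\to\mathbb R$, put $\nabla h(s,a,s')=h(s')-h(s)$. Let $X$ be a set of responses. A *flow* of type $i$ is a vector $y^i\ge0$, indexed by $X\cap B_i$, such that $\varphi(y^i)=\sum_b y^i_b\delta_b$ is a circulation. That is, $\langle\varphi(y^i),\nabla h\rangle=0$ for all $h$. For $G\subseteq E$, define the polyhedral cone

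$$\mathcal K(X,G)=\{\text{pairs of flows }(y^1,y^2):\ \varphi(y^1)=\varphi(y^2)\text{ on }E\setminus G\}.$$

**Definition 3 (Depth of a set of responses).** Start from $X^{-1}=\emptyset$ and $E^{-1}=\emptyset$. For $l\ge0$, let

$$X^l=\bigcup_{y\in\mathcal K(X,E^{l-1})}\operatorname{Supp}(y),\qquad E^l=\bigcup_{b\in X^l}\operatorname{Supp}(\delta_b).$$

The depth $\operatorname{dep}(X)$ is the least $l$ with $X^l\cap R\ne\emptyset$, or $\infty$ if there is none.

Level 0 consists of the recurrent behaviors that the two types can match exactly. At level $l$ they may disagree on transitions of lower levels, whose random fluctuations will hide the disagreement.

The sets $X^l$ increase with $l$ and are constant after their first repetition. Hence a finite depth is less than $|X|$, and linear programming computes the depth in polynomial time. Since cones are closed under addition, some element of $\mathcal K(X,E^{l-1})$ has support exactly $X^l$. Enlarging $X$ cannot increase its depth.

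A *selector* $u$ picks one action $u(s)$ at each state, so it is a stationary deterministic policy.

**Definition 4 (Depth of a binary model).** Let $S_u$ be the set of states reachable from $s_{\rm init}$ by common transitions of the form $(s,u(s),s')$. Let $X_u$ be the set of responses at the pairs $(s,u(s))$, $s\in S_u$, that produce only common transitions. The depth and exponent of the model are

$$k=\max_u\operatorname{dep}(X_u),\qquad p=\frac1{1-2^{-k}}.\tag{1}$$

Here $p=\infty$ if $k=0$, and $p=1$ if $k=\infty$.

### B. Scores and refuges

Large depth gives the detector an additive test statistic.

**Lemma 1 (Scores).** Let $F\subseteq E$, let $Y$ be a set of responses, and let $X=\{b\in Y:\delta_b(F)=1\}$. Suppose $\operatorname{dep}(X)\ge k$, where $1\le k\le\infty$. There are $C\ge1$, $\bar\kappa\in(0,1)$, and functions $f_1^\kappa,f_2^\kappa:E\to\mathbb R$ for $0<\kappa\le\bar\kappa$, such that:

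(i) for every $b\in Y\cap B_i$,
$$\sum_{e\in F}\delta_b(e)\exp f_i^\kappa(e)\le\exp\big(C\kappa^{2^k}-\kappa\mathbf 1_{\{b\in R\}}\big);$$

(ii) for every finite path $(e_t)$ and nonincreasing sequence $(\kappa_t)$ in $(0,\bar\kappa]$,
$$\Big|\sum_t\big(f_1^{\kappa_t}(e_t)+f_2^{\kappa_t}(e_t)\big)\Big|\le C.$$

*Proof.* See Appendix A. ∎

Small depth gives the intruder a region where attacks reveal little. A *joint response* at $(s,a)$ is a pair $\mu=(\mu_1,\mu_2)$ of distributions on $B_1(s,a)$ and $B_2(s,a)$. Let $q_1^\mu,q_2^\mu$ be the induced laws of the next state, and put $D(\mu)=\mathrm{KL}(q_2^\mu\|q_1^\mu)$.

**Definition 5 (Refuge).** Fix $W\subseteq S$, nonempty sets $A'_s\subseteq A_s$ for $s\in W$, and a set $X$ of responses at these state-action pairs. For finite $k$, a nonempty $U\subseteq W$ is a *$k$-refuge* if some $C\ge1$ has the following property. For every $\kappa\in(0,1]$ there is $h:U\to[0,C\kappa]$ such that each $s\in U$ and $a\in A'_s$ admit a joint response $\mu$, supported in $X$, with $q_2^\mu(U)=1$ and

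$$D(\mu)+\kappa^{2^k}+\sum_{s'}q_2^\mu(s')h(s')\le h(s)+C\kappa\,\mu_2(R).\tag{2}$$

Thus, whichever allowed actions are taken, an attack costs $O(\kappa)$ in relative entropy and takes $O(\kappa^{1-2^k})$ steps on average.

**Lemma 2 (Existence of a refuge).** In this setting, let $W\neq\emptyset$. Suppose that for every $u\in\prod_{s\in W}A'_s$, the responses of $X$ at the pairs $(s,u(s))$ have depth at most $k$. Then a $k$-refuge exists.

*Proof.* See Appendix B. ∎

### C. APD for binary strategic MMDPs

**Theorem 1 (Necessary and sufficient condition for APD).** A binary model admits APD for a schedule $r$ if and only if $r\notin\ell^p$. When it does, any selector attaining the maximum in (1) can serve as the policy.

*Proof.* See Appendix C. ∎

For a finite horizon, define the minimax error

$$P_{\rm error}(T,m)=\inf_{\pi,d_T}\Big[\sup_\sigma\mathbb P_1^{\pi,\sigma}(d_T=2)+\sup_\sigma\mathbb P_2^{\pi,\sigma}(d_T\ne2,\ Z_T\ge m)\Big].$$

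Let $\Psi(T,m)=T(m/T)^p$ if $k\ge1$, and $\Psi(T,m)=0$ if $k=0$.

**Theorem 2 (Iterated square-root law).** There are $c,C>0$ such that, for all integers $1\le m\le cT$,

$$P_{\rm error}(T,m)\le Ce^{-c\Psi(T,m)}.$$

If $k<\infty$, then also

$$P_{\rm error}(T,m)\ge ce^{-C\Psi(T,m)}.$$

The selector of Theorem 1 achieves the upper bound.

*Proof.* See Appendix D. ∎

**Remark 2 (The critical number of attacks).** Let $1\le k<\infty$. By Theorem 1, an intruder that keeps up $T^{2^{-k}}$ attacks is identified almost surely. One that needs only $T^{2^{-k}}/\log T$ attacks defeats any given detector with positive probability. By Theorem 2, a small error probability $\varepsilon$ becomes attainable at

$$m\asymp T^{2^{-k}}\big(\log(1/\varepsilon)\big)^{1-2^{-k}},$$

provided this is small compared with $T$. Memory and randomization do not improve either order.

## IV. Detection of General Strategic MMDPs

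### A. Depth for multiple types

For distinct types $j$ and $i$, let $\operatorname{dep}_{ji}$ be the depth of Definition 3 with $j$ in the role of type 1, $i$ in the role of type 2, and $R=R_i$. A selector that separates one pair must not spoil the detection of another. The next definition enforces this by recursion on the active set.

**Definition 6 (Good sets and depth).** Fix $k\in\{0,1,\dots,\infty\}$. Put $W_k(I)=S$ if $|I|\le1$. Now let $|I|\ge2$ and $W\subseteq S$. An action $a$ at $s\in W$ is *safe* if every transition $e=(s,a,s')$ satisfies

$$s'\in W\ \text{ when }e\in E_I,\qquad s'\in W_k(I\cap I(e))\ \text{ when }e\notin E_I.$$

The set $W$ is *$k$-good for $I$* if each ordered pair $(j,i)$ of distinct types in $I$ has a selector $u$ of safe actions on $W$ with $\operatorname{dep}_{ji}(X)\ge k$. Here $X$ consists of the responses $b$ of types $j$ and $i$ at the pairs $(s,u(s))$, $s\in W$, with $\delta_b(E_I)=1$. Let $W_k(I)$ be the union of the $k$-good sets.

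The *depth of the model* is the largest $k$ with $s_{\rm init}\in W_k(\{1,\dots,N\})$, and $p=1/(1-2^{-k})$.

The empty set is always good. The largest $k$ exists because $W_0(I)=S$, the sets $W_k(I)$ decrease with $k$, and they equal $W_\infty(I)$ once $k$ exceeds the number of responses.

### B. APD for general strategic MMDPs

Suppose the model has depth $k\ge1$ and $r\notin\ell^p$. For each $I$, each $k$-good set and each ordered pair, fix a selector as in Definition 6. Take its scores from Lemma 1, with $F=E_I$ and $Y$ the set of all responses of the two types to that selector. Choose $C$ and $\bar\kappa$ that serve in all these finitely many cases.

Put $\kappa_t=\eta r_t^{p-1}$, with $\eta>0$ so small that

$$\kappa_t\le\bar\kappa,\qquad C\kappa_t^{2^k}\le\tfrac14\kappa_tr_t\qquad\text{for all }t.\tag{3}$$

This is possible because $(p-1)2^k=p$ for finite $k$. Since $\sum_t\kappa_tr_t=\infty$, there are times $0=T_0<T_1<\cdots$ with

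$$L_n:=\sum_{T_n\le t<T_{n+1}}\kappa_tr_t\ge8(T_n+C).\tag{4}$$

Assign the ordered pairs of distinct types cyclically to the blocks $[T_n,T_{n+1})$.

**Algorithm 1 (Detector for a strategic MMDP).**

1. Track the active set $I$. At time 0, and whenever $I$ changes and $|I|\ge2$, choose a $k$-good set for $I$ containing the current state.
2. In a block assigned to $(j,i)$, follow the selector of this pair while both types are active. Otherwise take any safe action, or any action if $|I|=1$.
3. Call block $n$ *positive* if its two types were active, $I$ did not change during it, and the sum of $f_1^{\kappa_t}(e_t)$ over the block is at least $L_n/2$.
4. Call an active type $i$ a *candidate* if, for every other active $j$, the latest completed $(j,i)$-block was positive. Output the candidate if there is exactly one, and $0$ otherwise.

Step 1 is always possible because only safe actions are used.

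**Theorem 3 (Necessary and sufficient condition for APD with $N$ types).** A strategic MMDP admits APD for a schedule $r$ if and only if $r\notin\ell^p$. When it does, Algorithm 1 achieves APD.

*Proof.* See Appendix C. ∎

**Theorem 4 (Complexity).** Given a model with rational probabilities and $k_0\in\{0,1,\dots,\infty\}$, deciding whether the depth is at least $k_0$ is PSPACE-complete. Deciding APD for ordinary MMDPs is already PSPACE-complete. For binary models, the depth problem is in NP, and solving parity games reduces to it in polynomial time.

*Proof.* See Appendix E. ∎

## V. Examples

### A. Intruder detection in a corridor

A *corridor* of length $n$ has gates $1,\dots,n$ and two side states, left and right. It is entered only at gate 1. Each gate has one action and the following responses.

| Response | Left | Right | Next gate |
|---|---|---|---|
| Idle, either type | 1/2 | 1/2 | 0 |
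| Push, type 1 | 1/2 | 0 | 1/2 |
| Push, type 2 | 0 | 1/2 | 1/2 |

Let the side states and the forward exit of gate $n$ lead back to gate 1. Let the only attack be the push of type 2 at gate $n$. We claim that the depth is $n$.

Suppose two flows agree on the transitions out of a gate, with idle weights $\alpha_i$ and push weights $\beta_i$. Then $\alpha_1+\beta_1=\alpha_2$ and $\alpha_1=\alpha_2+\beta_2$, so $\beta_1=\beta_2=0$. A push therefore lies in $X^l$ only if its gate is used in $X^{l-1}$. By flow conservation, gate $j+1$ is used in $X^l$ only if a push at gate $j$ lies in $X^l$. Hence

$$\text{a push at gate }j\text{ lies in }X^l\ \Longrightarrow\ l\ge j\text{ and gate 1 is used in }X^{l-j}.\tag{5}$$

Conversely, for $0\le l\le n$, let both types push at the first $l$ gates and idle elsewhere. Their stationary flows agree if $l=0$. For $l\ge1$ they differ only on transitions from those gates into the side states, and on transitions out of the side states. These lie in $E^{l-1}$ by the earlier cases. So the attack lies in $X^n$.

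Intuitively, $v$ visits to a gate hide about $\sqrt v$ pushes, and these pushes supply the visits to the next gate. The remaining depths also occur. In a model with one state and one action, the depth is $0$ if $R\ne\emptyset$ and $\infty$ otherwise.

### B. Known normal behavior

If type 1 has a single response at every pair, then $k\in\{0,1,\infty\}$. Indeed, under a selector, the flows of type 1 are combinations of stationary measures of recurrent classes. Thus $E^0$ is the set of transitions of some of these classes. Restricting an element of $\mathcal K(X,E^0)$ to any other class gives an element of $\mathcal K(X,\emptyset)$, which must vanish. So both circulations vanish outside $E^0$. This gives $E^1=E^0$ and $X^l=X^1$ for all $l\ge1$.

The three cases parallel the linear, square-root and impossible regimes of covert communication in [12].

## VI. Conclusion

In every finite strategic MMDP, a single computable depth determines which attack schedules can be detected. For two types and finite depth, it also determines the order of the error exponent. We have not found the leading constants or the finite-horizon error for more than two types. Another open case is that of a target that must respond without seeing the current action.

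## Appendix

### A. Proof of Lemma 1

*1) Dual solutions.* Fix $l\ge0$. The maximum of $\sum_{b\in X\setminus X^l}y_b$ over $\mathcal K(X,E^{l-1})$ is $0$. By linear programming duality, there are $\zeta^l:E\to\mathbb R$, vanishing on $E^{l-1}$, and $h_1^l,h_2^l:S\to\mathbb R$, such that

$$\psi_1^l=\zeta^l+\nabla h_1^l,\qquad\psi_2^l=-\zeta^l+\nabla h_2^l$$

satisfy

$$\langle\delta_b,\psi_i^l\rangle\le-\mathbf 1_{\{b\notin X^l\}}\qquad\text{for }b\in X\cap B_i.\tag{6}$$

We claim that

$$\psi_i^l=0\text{ on }\operatorname{Supp}(\delta_b)\qquad\text{for }b\in X^{l-1}\cap B_i.\tag{7}$$

Let $y$ be a flow of type $i$ with support $X^{l-1}\cap B_i$, and write $h=h_i^l$. On $E^{l-1}$ we have $\psi_i^l=\nabla h$. By (6), the numbers $\langle\delta_b,\nabla h\rangle$ for $b\in\operatorname{Supp}(y)$ are nonpositive. Their $y$-weighted sum is zero, so they all vanish. On a transition leaving $s$,

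$$(\nabla h)^2=\nabla(h^2)-2h(s)\nabla h.$$

Therefore $\langle\varphi(y),(\nabla h)^2\rangle=0$, which proves (7).

*2) Finite $k$.* Choose $M\ge1$ with $M\ge\sum_{l<k}\|\psi_i^l\|_\infty$ for both $i$. For $\kappa\le1/(4M^2)$, set

$$\lambda_{k-1}=2\kappa,\qquad\lambda_{l-1}=M^2\lambda_l^2,\qquad f_i^\kappa=\sum_{l=0}^{k-1}\lambda_l\psi_i^l.$$

Then $\lambda_0\le\dots\le\lambda_{k-1}$ and $|f_i^\kappa|\le2M\kappa\le1$. Moreover, $\lambda_0^2$ is a constant multiple of $\kappa^{2^k}$. We bound $\langle\delta_b,\exp f_i^\kappa\rangle$ for $b\in X\cap B_i$, using $e^x\le1+x+x^2$ for $|x|\le1$.

- If $b\in X^0$, then (7) gives $|f_i^\kappa|\le M\lambda_0$ on $\operatorname{Supp}(\delta_b)$. The mean of $f_i^\kappa$ is nonpositive by (6). The bound is $1+M^2\lambda_0^2$.
- If $b\in X^l\setminus X^{l-1}$ with $1\le l<k$, then $|f_i^\kappa|\le M\lambda_l$ on $\operatorname{Supp}(\delta_b)$, and the mean is at most $-\lambda_{l-1}$. The bound is $1-\lambda_{l-1}+M^2\lambda_l^2=1$.
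- If $b\notin X^{k-1}$, the bound is $1-2\kappa+4M^2\kappa^2\le e^{-\kappa}$.

Every attack in $X$ falls under the last case. This proves (i) on $X$.

*3) Infinite $k$.* Choose $l$ with $X^{l-1}=X^l$, and put $f_i^\kappa=2\kappa\psi_i^l$. For $b\in X^l$, which is never an attack, the exponential moment is $1$ by (7). For the other $b\in X$, the last case above applies, with $M\ge\|\psi_i^l\|_\infty$.

*4) The remaining claims.* If $b\in Y\setminus X$, the left side of (i) is at most $(1-c_0)e^{2M\kappa}$. This is at most $e^{-\kappa}$ for small $\kappa$.

Finally, $f_1^\kappa+f_2^\kappa$ is a fixed finite sum of terms $\lambda(\kappa)\nabla h$, where $\lambda$ is increasing with values in $[0,1]$. Summation by parts bounds the contribution of each term to (ii) by $2\|h\|_\infty$. ∎

### B. Proof of Lemma 2

We use induction on $\sum_s|A'_s|$.

*1) One action at each state.* Here $X^k$ contains an attack $b^*$. For $0\le l\le k$, choose $y^{(l)}\in\mathcal K(X,E^{l-1})$ with support $X^l$. Put

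$$w_l=\kappa^{2^k-2^{k-l}},\qquad y=\sum_{l=0}^kw_ly^{(l)},\qquad\varphi_i=\varphi(y^i),$$

and let $w_{k+1}=0$. The weights are nonincreasing, with $w_0=1$, $w_k=\kappa^{2^k-1}$ and $w_{l+1}^2/w_l\le\kappa^{2^k}$.

Let $e\in E^l\setminus E^{l-1}$. The terms of index below $l$ contribute nothing to $\varphi_i(e)$. The term of index $l$ contributes the same positive amount for both types. Hence $\varphi_i(e)\ge cw_l$ and $|\varphi_1(e)-\varphi_2(e)|\le Cw_{l+1}$. In particular, both circulations have support $E^k$.

Let $\nu_i(s)$ be the outflow of $\varphi_i$ from $s$. Where it is positive, normalize $y^1$ and $y^2$ at $s$ to obtain a joint response $\mu^s$. Using $1-1/x\le\log x\le x-1$, we get

$$\sum_s\nu_2(s)D(\mu^s)=\sum_e\varphi_2\log\frac{\varphi_2}{\varphi_1}-\sum_s\nu_2\log\frac{\nu_2}{\nu_1}\le\sum_{e\in E^k}\frac{(\varphi_2-\varphi_1)^2}{\varphi_1}\le C\kappa^{2^k}.\tag{8}$$

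The measure $\nu_2$ is invariant for the chain in which type 2 plays $\mu_2^s$. Its support is thus a union of closed irreducible classes, which do not depend on $\kappa$. Let $U$ be the class in which $b^*$ is played. Charge $\gamma(s)=D(\mu^s)+\kappa^{2^k}$ for each step from $s$. By (8), $\sum_s\nu_2(s)\gamma(s)\le C\kappa^{2^k}$.

The steps $(b,e)$ taken in $U$ form an irreducible chain with invariant measure $y_b\delta_b(e)\ge cw_k$. In such a chain, the expected number of visits to one step between two visits to another is the ratio of their invariant masses. So, starting just after a step $(b,e)$, the expected charge up to and including its next occurrence is at most

$$\frac{C\kappa^{2^k}}{cw_k}=C'\kappa.$$

In particular, if the chain can move from $s$ to $s'$ in one step, then getting back from $s'$ to $s$ has expected charge at most $C'\kappa$.

Let $h(s)$ be the expected charge from $s$ up to and including the first attack. Fix a step $(b^*,e^*)$. A path of fewer than $|S|$ steps leads from the endpoint of $e^*$ to $s$. Wait for the states of this path in reverse order, and then for $(b^*,e^*)$. This shows that $h(s)\le|S|C'\kappa$. The first-step identity

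$$h(s)=\gamma(s)+\mathbb E\big[h(s')\mathbf 1_{\{b\notin R\}}\big]$$

now gives (2).

*2) The inductive step.* Take a state $s^*$ with at least two actions, and split $A'_{s^*}$ into two nonempty parts. Both restricted problems satisfy the hypothesis, so they have refuges $U'$ and $U''$ with a common constant $C$. If either omits $s^*$, it is a refuge for the original problem.

Otherwise, fix $\kappa$ and let $h',h''$ be the two potentials, extended by $+\infty$ outside their domains. On $U'\cup U''$, define

$$h=C\kappa+\min\{h'-h'(s^*),\ h''-h''(s^*)\}\in[0,2C\kappa].$$

At $s\ne s^*$, use the joint responses of a refuge that attains the minimum at $s$. At $s^*$ both attain it, so use the one that covers the given action. In each case, $h$ equals the chosen shifted potential at the current state and is no larger at the next state. Hence (2) holds with constant $2C$. ∎

### C. Proof of Theorems 1 and 3

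*1) If $r\notin\ell^p$, then Algorithm 1 achieves APD.* Schedules are bounded, so $k\ge1$. Consider block $n$, assigned to a pair $(j,i)$ that is active at time $T_n$, and condition on everything before the block. Let $\Phi_1$, $\Phi_2$ and $\Lambda$ be the sums over the block of $f_1^{\kappa_t}(e_t)$, $f_2^{\kappa_t}(e_t)$ and $\kappa_t\mathbf 1_{\{b_t\in R_i\}}$. Let $G_n$ be the event that the active set does not change in the block.

Applying Lemma 1(i) one step at a time and using (3), we obtain, for all strategies,

$$\mathbb E_j\big[\mathbf 1_{G_n}e^{\Phi_1}\big]\le e^{L_n/4},\qquad\mathbb E_i\big[\mathbf 1_{G_n}e^{\Phi_2+\Lambda}\big]\le e^{L_n/4}.\tag{9}$$

By (4), $\sum_ne^{-L_n/8}<\infty$. The active set changes finitely often and contains the true type. Markov's inequality and the Borel–Cantelli lemma therefore give two conclusions, almost surely, for all late blocks of active pairs:

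- if the true type is $j$, then $\Phi_1<3L_n/8$, so the block is not positive;
- if the true type is $i$, then $\Phi_2+\Lambda<3L_n/8$.

The first shows that eventually no false type is a candidate. This proves (a).

Now let the true type $i$ be on schedule. For large $n$ and all $T\ge T_n$,

$$\sum_{T_n\le t<T}\big(\mathbf 1_{\{b_t\in R_i\}}-r_t\big)\ge-Z_{T_n}\ge-T_n.$$

As $\kappa_t\le1$ is nonincreasing, summation by parts gives $\Lambda\ge L_n-T_n$. By Lemma 1(ii) and (4),

$$\Phi_1\ge-C-\Phi_2>\tfrac58L_n-T_n-C\ge\tfrac12L_n.$$

So all late $(j,i)$-blocks with $j$ active are positive. This proves (b).

*2) Ranks.* Let the depth $k$ be finite. In what follows, safety refers to Definition 6 with parameter $k+1$. For each $I$ with $|I|\ge2$, start from $W=S$ and repeat the following while $W$ is not $(k+1)$-good.

- If some state of $W$ has no safe action, delete it.
- Otherwise, some pair $(j,i)$ has depth at most $k$ under every safe selector. Apply Lemma 2 to the safe actions and the responses of $j$ and $i$ supported in $E_I$. Delete the resulting $k$-refuge.

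The procedure ends at a good set, so every state outside $W_{k+1}(I)$ is deleted. If $s$ is deleted in round $n$, give $(s,I)$ the *rank* $(|I|,n)$, ordered lexicographically. The initial pair $(s_{\rm init},\{1,\dots,N\})$ has a rank.

At a ranked pair $(s,I)$, call an action *unsafe* if it was not safe when $s$ was deleted. Such an action has a transition $e=(s,a,s')$ for which $(s',I\cap I(e))$ has smaller rank.

*3) If $r\in\ell^p$, then no policy achieves APD.* Schedules are not summable, so $k<\infty$. Fix $\pi$. Call a finite history *compatible* if $\pi$ gives each of its actions positive probability. Among compatible histories whose last state and active set have a rank, choose one, $\omega$, of least rank. Let $I$ be its active set.

By minimality, $\pi$ takes no unsafe action after $\omega$. Hence $\omega$ ends in a deleted refuge $U$, belonging to a pair $(j,i)$ in $I$. For the same reason, $\pi$ takes no unsafe action after any compatible extension of $\omega$ that stays in $U$ and uses transitions of $E_I$. The joint responses of $U$ can therefore be used forever. Let $C$ be the constant of $U$.

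*Choice of parameters.* Extend $g$ linearly between integers, and put $t_n=g^{-1}(n)$. Since $g$ is concave and $r_t\to0$, the ratio $n/t_n$ is nonincreasing and tends to $0$. If $k=0$, put $\kappa_n=2^{-n}$. If $k\ge1$, put $\kappa_0=1$ and

$$\kappa_n=\min\{1,\ 6C(n/t_n)^{p-1}\}.$$

In the latter case, the bound $g'(t)\le g(t)/t$ and Hardy's inequality give

$$\sum_{n\ge1}\Big(\frac n{t_n}\Big)^{p-1}\le\int_0^\infty\Big(\frac{g(t)}t\Big)^{p-1}g'(t)\,dt\le\int_0^\infty\Big(\frac{g(t)}t\Big)^pdt\le\Big(\frac p{p-1}\Big)^p\sum_tr_t^p.$$

In both cases, $(\kappa_n)$ is nonincreasing and

$$\sum_n\kappa_n<\infty,\qquad3Cn\,\kappa_n^{1-2^k}\le t_n/2\ \text{ for large }n.\tag{10}$$

*The two strategies.* Both types respond uniformly at random for the first $|\omega|$ steps, so $\omega$ has positive probability under each. We condition on $\omega$ from now on.

When type $i$ has made $n$ attacks since $\omega$, it plays $\mu_2$ from (2) with parameter $\kappa_n$. Type $j$ plays the matching $\mu_1$, keeping a fictitious counter $n$. To update the counter after a transition $e$, it privately draws a response $b$ of type $i$ with probability proportional to $\mu_2(b)\delta_b(e)$. Wherever these rules are undefined, the types act arbitrarily.

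Let $\tau_n$ be the number of steps for which type $i$ uses $\kappa_n$. Sum (2) from any moment of this stretch through the next attack, first truncating at a finite time. Conditionally on the past, this gives

$$\mathbb E_i\sum_t\big(D(\mu_t)+\kappa_n^{2^k}\big)\le2C\kappa_n.\tag{11}$$

*Type $i$ is on schedule.* By (11), the expected remaining length of the stretch is always at most $2C\kappa_n^{1-2^k}$. Also $\tau_n^2\le2\sum_{t<\tau_n}(\tau_n-t)$. Hence $\xi_n=\kappa_n^{2^k-1}\tau_n$ has conditional mean at most $2C$ and conditional second moment at most $8C^2$.

The strong law for martingale differences gives $\xi_0+\dots+\xi_n\le3Cn$ for large $n$, almost surely. By monotonicity of $\kappa_n$ and (10),

$$|\omega|+\tau_0+\dots+\tau_n\le|\omega|+3Cn\,\kappa_n^{1-2^k}\le t_n$$

for large $n$. Thus $Z_T\ge n+1>g(T)$ whenever $t_n\le T<t_{n+1}$ and $n$ is large.

*The laws are not singular.* Consider the history together with the responses of type $i$, real or fictitious. Given the transition, these responses have the same conditional law under both types. By the chain rule and (11), the relative entropy of the type-$i$ law from the type-$j$ law is

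$$\mathbb E_i\sum_tD(\mu_t)\le2C\sum_n\kappa_n<\infty.$$

So the first law is absolutely continuous with respect to the second. If (b) holds, the event that $d_T=i$ for all large $T$ has probability one under type $i$. It then has positive probability under type $j$, contradicting (a). This proves Theorem 3.

*4) The binary case.* Here $\operatorname{dep}_{21}=\infty$, because $R_1=\emptyset$. A selector $u$ is safe on $W$ exactly when its common transitions stay in $W$. The smallest such set containing $s_{\rm init}$ is $S_u$, and enlarging it cannot increase the depth. Hence Definitions 4 and 6 agree. Algorithm 1 can use the set $S_u$ and one maximizing selector $u$ at all times. This proves Theorem 1. ∎

### D. Proof of Theorem 2

*1) Upper bound.* The case $k=0$ is trivial, so let $k\ge1$. Follow a maximizing selector. Use its scores with the constant parameter $\kappa=\eta(m/T)^{p-1}$, and put $L=\kappa m=\eta\Psi(T,m)$. For small $\eta$, we have $\kappa\le\bar\kappa$ and $C\kappa^{2^k}T\le L/4$.

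A transition that is not common reveals the type. If none occurs, output $2$ when the total score $\Phi_1$ is at least $L/2$, and $0$ otherwise. The bounds (9) hold with $L$ in place of $L_n$, so a false alarm has probability at most $e^{-L/4}$.

A miss with $Z_T\ge m$ implies $\Phi_2+\kappa Z_T>L/2-C$, by Lemma 1(ii). It therefore has probability at most $e^{C-L/4}$.

*2) Lower bound.* Let $k<\infty$, and fix $\pi$, $d_T$ and $\kappa\in(0,1]$. Use the ranks of Appendix C. All deleted refuges belong to the pair $(1,2)$. Define an auxiliary law $\mathbb Q$ on $T$ steps, in which actions follow $\pi$ and transitions are generated as follows.

- After an unsafe action, the process *jumps*, with probability one, along a fixed common transition to a smaller rank.
- After any other action, the state is in a refuge, and the process follows $\mu_2$. It uses parameter $\kappa$ until $m$ attacks have occurred in such steps, and parameter $1/T$ afterwards.

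There are fewer than $|S|$ jumps. Let $\theta$ be the time at which the $m$-th of these attacks is completed, or $T$ if that is earlier.

At a jump, let each type play a fixed response that gives the jump probability at least $c_0$. In a refuge, let type 2 play $\mu_2$, and let type 1 play $\mu_1$ with fictitious responses as in Appendix C. If a jump fails, the types continue arbitrarily. Call the resulting laws $\mathbb P_1$ and $\mathbb P_2$, recording the real or fictitious type-2 responses. Then $\mathbb P_2\ge c_0^{|S|}\mathbb Q$.

Sum (2) over the refuge steps before $\theta$, which form at most $|S|$ stretches. This gives

$$\mathbb E_{\mathbb Q}\sum\big(D(\mu_t)+\kappa^{2^k}\big)\le C\kappa(|S|+m).$$

In the same way, the refuge steps after $\theta$ contribute at most $C(|S|+T)/T$ to the expected sum of $D(\mu_t)$. Each jump adds at most $\log(1/c_0)$ to the relative entropy. Hence, for some constant $C_1$,

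$$\mathbb E_{\mathbb Q}\,\theta\le C_1m\kappa^{1-2^k},\qquad\mathrm{KL}(\mathbb Q\|\mathbb P_1)\le C_1(1+\kappa m).$$

Let $m\le T/(4C_1)$. Take $\kappa=(4C_1m/T)^{p-1}$ if $k\ge1$, and $\kappa=1/T$ if $k=0$. Then $\mathbb E_{\mathbb Q}\theta\le T/4$, so

$$\mathbb Q(Z_T\ge m)\ge\tfrac34,\qquad\mathrm{KL}(\mathbb Q\|\mathbb P_1)\le C(1+\Psi(T,m)).$$

If $\mathbb Q(d_T=2)<\frac12$, then $\mathbb P_2(d_T\ne2,\ Z_T\ge m)\ge c_0^{|S|}/4$. Otherwise, the data processing inequality gives

$$\mathrm{KL}(\mathbb Q\|\mathbb P_1)\ge\tfrac12\log\frac1{\mathbb P_1(d_T=2)}-\log2.$$

Either case yields the stated bound. ∎

### E. Proof of Theorem 4

*1) Upper bounds.* To compute $W_{k_0}(I)$, recursively compute the at most $|E|$ sets $W_{k_0}(I\cap I(e))$ with $e\notin E_I$. Then enumerate the sets $W$ and their selectors, evaluating depths by linear programming. The recursion has at most $N$ levels, each using polynomial space. For a binary model, a selector $u$ with $\operatorname{dep}(X_u)\ge k_0$ is an NP certificate.

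*2) PSPACE-hardness.* If every response is an attack, then either $X^0$ contains an attack or all $X^l$ are empty. So the depth of an ordinary MMDP is $0$ or $\infty$. By Theorem 3, APD holds exactly when it is $\infty$.

Take a quantified Boolean formula in conjunctive normal form. Build an ordinary MMDP with a base type and one type for each clause. The process goes through the variables in order, visits a state for the chosen literal of each, and ends in a common sink. The action chooses the literal of an existential variable, and a fair coin chooses that of a universal variable. A clause type behaves like the base type, with one exception: in place of entering a literal of its clause, it enters a sink of its own.

A history reaching the common sink is possible for the base type, and for exactly those clause types whose clauses it falsifies. Any other complete history reveals the type. So a policy achieves APD if and only if every assignment compatible with it satisfies all clauses. Such a policy exists if and only if the formula is true.

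*3) Parity games.* Take a parity game with priorities in $\{0,\dots,2n+1\}$. By positional determinacy [19], Odd wins if and only if it has a positional strategy under which every reachable cycle has odd top priority. Replace each vertex by a corridor from Section V-A, whose last gate leads forward to an exit state.

- For priority $2l+1$, the corridor has length $l+1$, its side states return to gate 1, and it has no attack.
- For priority $2l$, it has length $n-l+1$, its side states lead to the exit, and the last push of type 2 is an attack.

At the exit of a vertex owned by Odd, the action selects the successor corridor. At the other exits, both types have one deterministic response for each successor. Every response produces only common transitions, and selectors are the positional strategies of Odd.

Fix a selector and a reachable vertex $v$ of priority $2l$, with corridor length $\lambda=n-l+1$. For each cycle through $v$, take the greatest length of an odd corridor on it, or $0$ if there is none. Let $\Delta$ be the minimum over these cycles, with $\Delta=\infty$ if there is no cycle. We claim that the attack at $v$ first appears at level $\lambda+\Delta$.

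Suppose it lies in $X^m$. The proof of (5) applies to these corridors, so gate 1 of $v$ is used in $X^{m-\lambda}$. Flows are circulations, so this gate lies on a cycle of transitions in $E^{m-\lambda}$. The corridor of $v$ is acyclic, so this cycle projects to a cycle of the game through $v$. It uses a last push in every odd corridor it enters. By (5), those corridors have length at most $m-\lambda$. Hence $m\ge\lambda+\Delta$.

Conversely, take a simple cycle attaining $\Delta$. By the flows of Section V-A, all transitions into and out of the side states of its odd corridors lie in $E^{\Delta-1}$. Let both types go round the cycle, pushing throughout the odd corridors and at the first $j$ gates of $v$, and idling elsewhere. By induction on $j=0,\dots,\lambda$, their flows agree outside $E^{\Delta+j-1}$. This proves the claim.

Thus the attack at $v$ has level at most $n+1$ exactly when some cycle through $v$ has all its odd priorities below $2l$. Such a vertex $v$ exists exactly when some reachable cycle has even top priority. So the model has depth at least $n+2$ if and only if Odd wins. ∎
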